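# Convergence of Doubly Random Parallel Stochastic Methods without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random parallel stochastic algorithm (RAPSA) of Mokhtari, Koppel, and Ribeiro, in which processors update random blocks of a variable using random training samples. Their main theorem states that, for a smooth and strongly convex objective and suitable decreasing stepsizes, the iterates converge almost surely and the expected error is $O(1/t)$. We give an elementary proof, with the same constant. It rests on one observation: along almost every path, the *cube* of the distance to the optimum is bounded by the tail of a series with finite expectation. The proof needs no supermartingale, maximal inequality, stopping time, or crossing argument. In addition: (i) We cover large initial stepsizes, for which a lemma quoted in the original proof fails. (ii) We recover the companion theorem for constant stepsizes, also without a martingale convergence theorem. Two examples illustrate the hypotheses.

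## I. Introduction

Training a classifier on $N$ examples with losses $f_n:\mathbb R^p\to\mathbb R$ amounts to computing

$$x^*:=\operatorname*{argmin}_x\ \frac1N\sum_{n=1}^N f_n(x).\tag{1}$$

If $N$ and $p$ are both large, an iteration can afford to touch only a few examples and a few coordinates. RAPSA [1], [2] draws both at random. The main result of [1], its Theorem 1, gives almost sure convergence and a rate in expectation. The rate comes from a scalar recursion. The harder step is to pass from expectations to individual paths, and two families of arguments are commonly used for it.

The first family turns the error into a supermartingale by adding a correction term. The proof in [1] then invokes the supermartingale convergence theorem, in the form due to Robbins and Siegmund [3], and identifies the limit. Later analyses [4] and recent lecture notes [5] follow the same route. The most elementary version we know is that of Neri, Pischke, and Powell [6, Theorems 2.8 and 3.4]. It keeps the auxiliary supermartingale but replaces the convergence theorem by Ville's maximal inequality, which rests on a stopping argument.

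The second family is closer to our proof. A lemma of Alber, Iusem, and Solodov [7, Proposition 2] says that a nonnegative sequence $a_t$ tends to zero if $\sum\gamma_t=\infty$, $\sum\gamma_ta_t<\infty$, and $|a_{t+1}-a_t|=O(\gamma_t)$. Mairal [8, Lemmas A.5 and A.6] and Li and Orabona [9] apply it path by path. This requires an almost sure bound on the increments, which a second moment assumption does not supply. The extensions to unbounded noise in [10], [11] return to martingale convergence and combine it with an argument on crossings between two levels. Controlling a process by the sum of its one-sided variations is also a familiar idea, used in [12] through the quasimartingale convergence theorem.

We start from the same weighted sum as the second family and finish by telescoping. Write the update as $x^{t+1}=x^t-\gamma_tg^t$ (Section II) and let $d_t=\|x^t-x^*\|$. The usual descent estimate gives $\sum_t\gamma_t\mathbb E[d_t^2]<\infty$, while the triangle inequality gives

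$$d_t^3-d_{t+1}^3\le 3\gamma_td_t^2\|g^t\|.$$

The noise is now multiplied by $\gamma_td_t^2$, which is already summable in expectation. It can therefore be summed in absolute value, and the cancellation that martingale theory provides is not needed. This proves almost sure convergence (Section III). We have not found this argument in the literature. The descent estimate and the basic induction for the rate are standard [1], [13]–[15], and we prove them in full. We also supply a case that the rate argument of [1] misses, and show by example that it needs separate treatment (Section IV).

## II. Random Parallel Stochastic Algorithm (RAPSA)

We adopt the model of [1]. For a random parameter $\theta$, the problem is

$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^p}F(x),\qquad F(x):=\mathbb E_\theta[f(x,\theta)].\tag{2}$$

A uniformly distributed index $\theta$ recovers (1). As in [1], stochastic gradients are unbiased: $\mathbb E_\theta[\nabla f(x,\theta)]=\nabla F(x)$.

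Split $x$ into $B$ blocks and let $\nabla_b$ be the gradient with respect to block $b$. At step $t$, the $I$ processors take distinct blocks, which form a uniformly random subset $\mathcal I^t\subset\{1,\dots,B\}$ independent of the past. Each block is thus selected with probability $r:=I/B$. The processor holding block $b$ draws a batch $\Theta_b^t$ of $L$ samples distributed as $\theta$, independently of the past and of the block choices. The update is

$$x^{t+1}=x^t-\gamma_tg^t,\qquad g_b^t:=\begin{cases}\dfrac1L\displaystyle\sum_{\theta\in\Theta_b^t}\nabla_bf(x^t,\theta),& b\in\mathcal I^t,\\[2mm] 0,& b\notin\mathcal I^t.\end{cases}\tag{3}$$

The initial point $x^0$ and the stepsizes $\gamma_t\ge0$ are deterministic.

## III. Convergence Analysis

Let $\mathbb E_t$ denote expectation conditional on everything drawn before step $t$, which determines $x^t$. Define

$$e_t:=F(x^t)-F(x^*),\qquad d_t:=\|x^t-x^*\|,\qquad G(x):=\mathbb E_\theta\|\nabla f(x,\theta)\|^2.$$

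We work under three assumptions.

**Assumption 1.** Each $f(\cdot,\theta)$ is differentiable, and $F$ is $m$-strongly convex for some $m>0$.

**Assumption 2.** The gradient $\nabla F$ is $M$-Lipschitz.

**Assumption 3.** There is a constant $K$ such that, almost surely and for all $t$,

$$\text{(a)}\quad G(x^t)\le K,\qquad\qquad\text{(b)}\quad G(2x^t-x^*)\le K.$$

The first two assumptions are those of [1]. The third is stated there as $G(x)\le K$ for all $x$, which implies both (a) and (b). The theorems below therefore contain those of [1]. We weaken the assumption because a bound on all of $\mathbb R^p$ contradicts strong convexity [4], and a proof should not depend on that contradiction. Our version can be satisfied (Section IV). Part (b) is used only once, to obtain the exact constant of [1] when $2mr\gamma_0>1$.

The block structure enters the analysis only through two moments of $g^t$.

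**Lemma 1.** *The direction in (3) satisfies*

$$\mathbb E_t[g^t]=r\nabla F(x^t),\qquad \mathbb E_t\|g^t\|^2\le rG(x^t).\tag{4}$$

*Proof.* See Appendix A.

Inserting these moments into the quadratic upper bound for $F$ gives the descent estimate of [1].

**Proposition 1.** *Under Assumptions 1, 2, and 3(a),*

$$\mathbb E_t[e_{t+1}]\le(1-2mr\gamma_t)\,e_t+\frac{rMK}{2}\gamma_t^2.\tag{5}$$

*Proof.* See Appendix B.

For the main theorem we need only the expected value of (5), which is an inequality between numbers.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1–3 hold. If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then*

$$\lim_{t\to\infty}\|x^t-x^*\|^2=0\qquad\text{a.s.}\tag{6}$$

*If $\gamma_t=\gamma_0T_0/(t+T_0)$ with $2mr\gamma_0T_0>1$, then for all $t\ge0$*

$$\mathbb E[F(x^t)-F(x^*)]\le\frac{C}{t+T_0},\tag{7}$$

*where*

$$C=\max\left\{\frac{rMK(\gamma_0T_0)^2}{4mr\gamma_0T_0-2},\ T_0\big(F(x^0)-F(x^*)\big)\right\}.\tag{8}$$

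*Proof.* See Appendix C.

The remarks after the proof give two variants, neither of which is needed for the theorem. First, if Assumption 3(b) is dropped, then (6) is unaffected and (7) holds with $C$ replaced by

$$C':=\max\left\{C,\ \tfrac12(T_0+1)\,rMK\gamma_0^2\right\}.\tag{9}$$

We have $C'=C$ whenever $2mr\gamma_0\le1$. Second, (6) remains true if Assumption 3 is replaced by the growth condition $G(x)\le K(1+\|x-x^*\|^2)$, which allows unbounded iterates.

For completeness we also treat constant stepsizes. Here it suffices to take expectations of the stopped process considered in [1], as in Foster's drift argument [16].

**Theorem 2** ([1, Theorem 2]). *Let Assumptions 1, 2, and 3(a) hold, and let $\gamma_t=\gamma>0$. Then*

$$\liminf_{t\to\infty}\ F(x^t)-F(x^*)\le\frac{\gamma MK}{4m}\qquad\text{a.s.}\tag{10}$$

*If also $2mr\gamma<1$, then for all $t\ge0$*

$$\mathbb E[F(x^t)-F(x^*)]\le(1-2mr\gamma)^t\big(F(x^0)-F(x^*)\big)+\frac{\gamma MK}{4m}.\tag{11}$$

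*Proof.* See Appendix D.

## IV. Examples

We examine Assumption 3 on two problems. The first shows why part (b) is present. The second is the classification problem of [1].

### A. A Scalar Quadratic

Take $p=B=I=L=1$, let $\theta=\pm1$ with equal probability, and set

$$f(x,\theta)=\frac{x^2}{2}+\theta\int_0^xh(y)\,dy,\qquad h(y):=\max\{1-|y|,0\}.$$

Both functions are convex with Lipschitz derivative. We have $F(x)=x^2/2$, $m=M=r=1$, and $G(x)=x^2+h(x)^2$. Start at $x^0=0$ with $\gamma_0=T_0=1$. The update

$$x^{t+1}=(1-\gamma_t)x^t-\gamma_t\theta^th(x^t)$$

is a convex combination of points of $[-1,1]$, so the iterates stay in that interval. Hence Assumption 3 holds with $K=4$, and part (a) alone holds with $K=1$.

Since $x^1=\pm1$, we have $\mathbb E[e_1]=1/2$. With $K=1$, formula (8) gives $C=1/2$, and (7) would assert $\mathbb E[e_1]\le1/4$. Thus the constant (8) cannot be derived from a moment bound at the iterates alone. The constant (9) is $C'=1$, and its bound is attained at $t=1$.

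The same sequence $\mathbb E[e_t]$ is a counterexample to Lemma 2 of [1] as stated there. That lemma is valid if the contraction factors of its recursion are nonnegative, a condition that is explicit in, for example, [17, Lemma 2.4].

### B. Logistic Regression

Let $f_n(x)=\frac\lambda2\|x\|^2+\log(1+\exp(-y_nx^Tz_n))$ with $\lambda>0$, $y_n=\pm1$, and $z_n\in[0,1]^p$. Assumptions 1 and 2 hold. An updated coordinate $x_j$ becomes $(1-\lambda\gamma_t)x_j+\lambda\gamma_tw$ for some $|w|\le1/\lambda$. If $\lambda\gamma_t\le1$ for all $t$, it follows that $\|x^t\|_\infty\le\max\{\|x^0\|_\infty,1/\lambda\}$. Since $G$ is bounded on bounded sets, both parts of Assumption 3 hold.

## V. Conclusions

We proved both convergence theorems for RAPSA, with their original constants and stepsize ranges. Almost sure convergence follows by telescoping the cubed distance to the optimum. The only limit theorem of probability it requires is that a nonnegative series with summable expectations is finite almost surely.

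## Appendix

### A. Proof of Lemma 1

Condition on the past. With probability $1-r$ the block $g_b^t$ is zero. Otherwise it is an average of $L$ vectors, each distributed as $\nabla_bf(x^t,\theta)$. Linearity and convexity of the squared norm give

$$\mathbb E_t[g_b^t]=r\nabla_bF(x^t),\qquad\mathbb E_t\|g_b^t\|^2\le r\,\mathbb E_\theta\|\nabla_bf(x^t,\theta)\|^2.$$

Stack the identities and sum the inequalities over $b$. ∎

### B. Proof of Proposition 1

For all $x$ and $y$,

$$\frac m2\|y-x\|^2\le F(y)-F(x)-\nabla F(x)^T(y-x)\le\frac M2\|y-x\|^2.\tag{12}$$

The left inequality is strong convexity. The right one follows by integrating $\nabla F$ along the segment from $x$ to $y$. Applying the left inequality to the pairs $(x^*,x)$ and $(x,x^*)$ gives, with $d=\|x-x^*\|$,

$$\frac m2d^2\le F(x)-F(x^*)\le\|\nabla F(x)\|\,d-\frac m2d^2\le\frac{\|\nabla F(x)\|^2}{2m}.\tag{13}$$

By the right inequality in (12), Lemma 1, and Assumption 3(a),

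$$\mathbb E_t[e_{t+1}]\le e_t-r\gamma_t\|\nabla F(x^t)\|^2+\frac{rMK}{2}\gamma_t^2.$$

Since $\|\nabla F(x^t)\|^2\ge2me_t$ by (13), we obtain (5). ∎

### C. Proof of Theorem 1

By (5) and induction, the numbers $u_t:=\mathbb E[e_t]\ge0$ are finite and satisfy

$$u_{t+1}\le(1-2mr\gamma_t)\,u_t+\frac{rMK}{2}\gamma_t^2.\tag{14}$$

**Almost sure convergence.** Summing (14) gives $2mr\sum_t\gamma_tu_t\le u_0+\frac{rMK}2\sum_t\gamma_t^2<\infty$. We have $d_t^2\le2e_t/m$ by (13), and $\mathbb E_t\|g^t\|\le\sqrt K$ by (4) and Assumption 3(a). Therefore

$$\mathbb E\sum_{t\ge0}\gamma_td_t^2\big(1+\|g^t\|\big)\le\frac{2(1+\sqrt K)}{m}\sum_{t\ge0}\gamma_tu_t<\infty.\tag{15}$$

The series on the left is thus finite almost surely. Fix an outcome for which it is finite. Since $\sum_t\gamma_t=\infty$, some subsequence of $d_t$ tends to zero. Convexity of the cube on $[0,\infty)$ and the triangle inequality give

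$$d_t^3-d_{t+1}^3\le3d_t^2(d_t-d_{t+1})\le3\gamma_td_t^2\|g^t\|.\tag{16}$$

Sum over $n\le t<k$ and let $k\to\infty$ along that subsequence:

$$d_n^3\le3\sum_{t\ge n}\gamma_td_t^2\|g^t\|.\tag{17}$$

The right side is the tail of a convergent series, so $d_n\to0$. This is (6).

**Rate.** Put $c:=2mr\gamma_0T_0>1$, $\beta:=rMK(\gamma_0T_0)^2/2$, and $s:=t+T_0$. Then (8) and (14) read

$$C=\max\Big\{\frac{\beta}{c-1},\,T_0u_0\Big\},\qquad u_{t+1}\le\Big(1-\frac cs\Big)u_t+\frac{\beta}{s^2}.\tag{18}$$

We prove $u_t\le C/s$ by induction. It holds at $t=0$ by the definition of $C$. If it holds at $t$ and $s\ge c$, then

$$u_{t+1}\le\frac{(s-c)C+(c-1)C}{s^2}=\frac{(s-1)C}{s^2}\le\frac C{s+1}.\tag{19}$$

Suppose instead that $s<c$, which can happen only if $2mr\gamma_0>1$. The point $y=2x^{t+1}-x^*$ is at distance $2d_{t+1}$ from $x^*$. By (13), Jensen's inequality, and Assumption 3(b),

$$4m^2d_{t+1}^2\le\|\nabla F(y)\|^2\le G(y)\le K.$$

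Since $e_{t+1}\le Md_{t+1}^2/2$ by (12), and $r\le1$, we conclude that

$$u_{t+1}\le\frac{MK}{8m^2}=\frac{r\beta}{c^2}\le\frac{(c-1)C}{c^2}\le\frac C{c+1}\le\frac C{s+1}.$$

This completes the induction and proves (7). ∎

*Remark 1 (without Assumption 3(b)).* Step (19) is valid with $C'$ in place of $C$. If $s<c$, then (18) gives $u_{t+1}\le\beta/s^2$. Since $(s+1)/s^2$ is decreasing, $(s+1)u_{t+1}\le\beta(T_0+1)/T_0^2\le C'$. This proves (7) with the constant (9). If $c\le T_0$, then $(T_0+1)/T_0^2\le1/(c-1)$, so $C'=C$.

*Remark 2 (growth condition).* Suppose that $G(x)\le K(1+\|x-x^*\|^2)$ for all $x$, in place of Assumption 3. The last term of (14) is then multiplied by $1+2u_t/m$. Once $MK\gamma_t\le m^2$, inequality (14) holds with $1-mr\gamma_t$ in place of $1-2mr\gamma_t$, so again $\sum_t\gamma_tu_t<\infty$. Replace the cube by $\varphi(d)=d-\arctan d$, which is convex and strictly increasing on $[0,\infty)$ and vanishes at zero. Since $\varphi'(d)=d^2/(1+d^2)$,

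$$\varphi(d_t)-\varphi(d_{t+1})\le\gamma_t\varphi'(d_t)\|g^t\|,\qquad\mathbb E_t\big[\varphi'(d_t)\|g^t\|\big]\le\sqrt K\,d_t^2.$$

Summing as in (15)–(17) gives $\varphi(d_n)\to0$ almost surely, and hence (6).

### D. Proof of Theorem 2

With $a:=2mr\gamma$ and $\rho:=\gamma MK/(4m)$, inequality (5) becomes

$$\mathbb E_t[e_{t+1}]\le e_t-a(e_t-\rho).\tag{20}$$

Taking expectations gives $u_{t+1}-\rho\le(1-a)(u_t-\rho)$. If $a<1$, iteration yields $u_t\le\rho+(1-a)^t(u_0-\rho)$, which implies (11).

Now let $a>0$ be arbitrary, and fix $n\ge0$ and $\varepsilon>0$. For $t\ge n$, let $A_t$ be the event that $e_j\ge\rho+\varepsilon$ for all $n\le j\le t$, and let $A:=\bigcap_{t\ge n}A_t$. The event $A_t$ is determined before step $t$, and $A\subset A_{t+1}\subset A_t$. Hence (20) gives

$$\mathbb E[e_{t+1}\mathbf 1_{A_{t+1}}]\le\mathbb E[e_{t+1}\mathbf 1_{A_t}]\le\mathbb E[e_t\mathbf 1_{A_t}]-a\varepsilon\,\mathbb P(A).$$

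A sequence of nonnegative real numbers cannot decrease by a fixed positive amount at every step, so $\mathbb P(A)=0$. The union of these null events over all $n$ and all rational $\varepsilon>0$ contains $\{\liminf_te_t>\rho\}$. This proves (10). ∎

## References

[1] A. Mokhtari, A. Koppel, and A. Ribeiro, "Doubly random parallel stochastic methods for large scale learning," arXiv:1603.06782, 2016.

[2] A. Mokhtari, A. Koppel, and A. Ribeiro, "A class of parallel doubly stochastic algorithms for large-scale learning," arXiv:1606.04991, 2016.

[3] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[4] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," *ICML*, 2018. arXiv:1802.03801.

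[5] S. Weissmann, "Introduction to stochastic gradient methods," arXiv:2606.03953, 2026.

[6] M. Neri, N. Pischke, and T. Powell, "An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation," arXiv:2504.12922, version of May 2026.

[7] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Mathematical Programming*, vol. 81, 1998.

[8] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," *NIPS*, 2013. arXiv:1306.4650.

[9] X. Li and F. Orabona, "On the convergence of stochastic gradient descent with adaptive stepsizes," *AISTATS*, 2019. arXiv:1805.08114.

[10] F. Orabona, "Almost sure convergence of SGD on smooth non-convex functions," blog post, parameterfree.com, 2020.

[11] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," *NeurIPS*, 2022. arXiv:2206.03907.

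[12] L. Bottou, "Online learning and stochastic approximations," in *On-line Learning in Neural Networks*, Cambridge University Press, 1998.

[13] K. L. Chung, "On a stochastic approximation method," *Annals of Mathematical Statistics*, vol. 25, 1954.

[14] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, 2009.

[15] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Review*, vol. 60, 2018.

[16] F. G. Foster, "On the stochastic matrices associated with certain queuing processes," *Annals of Mathematical Statistics*, vol. 24, 1953.

[17] L. Jiang, X. Li, A. Milzarek, and J. Qiu, "A generalized version of Chung's lemma and its applications," arXiv:2406.05637.
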